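\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{paralist}
\usepackage{fullpage}

\newtheorem{Th}{Theorem}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[A Slepian-type inequality for cubes and patterns]{A Slepian-type inequality for equal cubes and for approximate occurrences of a pattern in uniform random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We search for a pattern in independent uniform $L$-ary data. The pattern may have any finite shape in any dimension, every letter is matched up to a common tolerance, and a fixed number of mismatches is allowed. We extend the bifix indicator to this setting and prove that, among patterns of the same shape, the number of occurrences in any finite region increases in the convex order with the indicator. In particular, the probability of finding the pattern weakly decreases.

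This follows from a comparison inequality for two arrangements of boxes whose error term involves pairwise overlaps only. It also gives a local Kneser--Poulsen theorem: if equal axis-parallel cubes are moved so that no overlapping pair moves apart in any coordinate, then the volume of their union does not grow, whatever happens to the other pairs. A further consequence is a strengthening of Rogers' theorem on residue classes. The proof deforms spaces of polynomials and compares ranks.
\end{abstract}
\maketitle

\section{Problem statement}

\begin{Def}[Occurrences]
Fix a finite set $S\subset\Z^d$ with $n$ elements, an alphabet size $L\geq2$, a tolerance $\delta\in\Z_{\geq0}$ with $w:=2\delta+1\leq L$, and an integer $0\leq e<n$. A pattern is a map $b:S\to\{\delta,\dots,L-1-\delta\}$. The data $(X_u)_{u\in\Z^d}$ are independent and uniform on $\{0,\dots,L-1\}$. We say that $b$ occurs at $u$ if
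\[
|X_{u+x}-b_x|\leq\delta\quad\text{for all but at most $e$ points }x\in S,
\]
and we write $I_u$ for the indicator of this event.
\end{Def}

Each letter of a pattern accepts exactly $w$ letters of the alphabet, so $\E I_u$ does not depend on $b$. Patterns differ only in how their occurrences interact.

\begin{Def}[Bifix indicators]
For a shift $s\in\Z^d\setminus\{0\}$ and a point $x$ with $x,x+s\in S$, let
\[
o_{s,x}=\max\{0,\,w-|b_x-b_{x+s}|\}
\]
be the number of letters accepted by both $b_x$ and $b_{x+s}$. We call $s$ admissible if $o_{s,x}=0$ for at most $2e$ such points $x$. The bifix indicator $h$ of $b$ is the array
\[
h_{s,x}=\begin{cases} o_{s,x}&\text{if $s$ is admissible,}\\ 0&\text{otherwise.}\end{cases}
\]
\end{Def}

The admissible shifts are the displacements at which two occurrences can coexist. We compare indicators entry by entry. For words and exact matching, that is, for $S=\{1,\dots,n\}$ and $\delta=e=0$, the entry $h_{s,x}$ is $1$ if the prefix and the suffix of length $n-|s|$ agree, and $0$ otherwise. So in this case we recover the classical bifix indicator and its order.

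Our result on patterns is the following.

\begin{Th}\label{mainTh}
Let $b$ and $b'$ be patterns with the same $S,L,\delta,e$, and let $h$ and $h'$ be their bifix indicators. Assume $h\leq h'$, and let $T\subset\Z^d$ be finite. Then
\begin{enumerate}[a)]
\item $\Pr(b\text{ occurs at some }u\in T)\geq\Pr(b'\text{ occurs at some }u\in T)$;
\item for all weights $c_u\geq0$ and every continuous convex $\varphi:[0,\infty)\to\R$,
\[
\E\,\varphi\Big(\sum_{u\in T}c_uI_u\Big)\leq\E\,\varphi\Big(\sum_{u\in T}c_uI'_u\Big).
\]
\end{enumerate}
If $\delta=e=0$, the condition $h\leq h'$ is also necessary for a) to hold for every finite $T$.
\end{Th}

Behind Theorem \ref{mainTh} stands an inequality that needs neither translation invariance nor an order between the two families of events.

\begin{Def}[Boxes and losses]\label{defloss}
A box is a product of $m$ nonempty intervals $[l,l+\lambda)\subset[0,1)$, called its sides. Let $(B_i)_{i\in J}$ and $(B'_i)_{i\in J}$ be finite families of boxes such that each $B_i'$ is a translate of $B_i$. Let $\omega_{ij\nu}$ be the length of the intersection of the $\nu$-th sides of $B_i$ and $B_j$, and define $\omega'_{ij\nu}$ likewise.

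We call $i$ and $j$ alike if, in every coordinate, the sides of $B_i$ and $B_j$ have equal length or one of them is all of $[0,1)$. The loss of the pair is
\[
D_{ij}=\begin{cases}
\prod_\nu\omega_{ij\nu}-\prod_\nu\min\{\omega_{ij\nu},\omega'_{ij\nu}\}&\text{if $i$ and $j$ are alike,}\\[2pt]
\prod_\nu\omega_{ij\nu}&\text{otherwise.}
\end{cases}
\]
\end{Def}

Thus $0\leq D_{ij}\leq\vol(B_i\cap B_j)$. An alike pair has no loss exactly when a translate of $B_i\cap B_j$ fits into $B'_i\cap B'_j$.

\begin{Th}\label{boxTh}
For any two families as in Definition \ref{defloss} the following holds.
\begin{enumerate}[a)]
\item $\displaystyle\vol\bigcup_iB'_i\leq\vol\bigcup_iB_i+\sum_{i<j}D_{ij}$.
\item Let $M_i$, $i\in J$, be subspaces of a finite-dimensional real vector space $M$, and put $r(C)=\dim\sum_{i\in C}M_i$ for $C\subset J$. With $N(y)=\{i:y\in B_i\}$ and $N'(y)=\{i:y\in B'_i\}$,
\[
\int r(N'(y))\,dy\leq\int r(N(y))\,dy+\sum_{i<j}\min\{\dim M_i,\dim M_j\}\,D_{ij}.
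\]
\end{enumerate}
\end{Th}

No intersection of three or more boxes appears in the error terms. In this respect the theorem resembles the comparison inequalities of Slepian \cite{Slepian} and Berman \cite{Berman} for Gaussian vectors. For equal cubes without losses it takes the following form.

\begin{Cor}\label{cubes}
Let $K_i=p_i+[0,1)^m$ and $K_i'=p_i'+[0,1)^m$ be finitely many unit cubes in $\R^m$. Assume that
\[
|p'_{i\nu}-p'_{j\nu}|\leq|p_{i\nu}-p_{j\nu}|\ \text{ for all $\nu$, whenever }K_i\cap K_j\neq\emptyset .
\]
Then $\vol\bigcup K'_i\leq\vol\bigcup K_i$. Moreover,
$\int\varphi(\sum c_i\one_{K_i})\leq\int\varphi(\sum c_i\one_{K'_i})$
for all $c_i\geq0$ and every continuous convex $\varphi:[0,\infty)\to\R$ with $\varphi(0)=0$.
\end{Cor}

For words, exact matching and an interval $T$, part a) of Theorem \ref{mainTh} is known. Schreiber \cite{Schreiber} proved it in 2012 by comparing Markov chains, with strict inequality in long texts when $h\neq h'$, and his paper is our starting point. The weak inequality in this case is also contained in the comparison theorem of Guibas and Odlyzko \cite[Section 7]{GO} from 1981. The expected search time had been computed by Nielsen \cite{Nielsen} in 1973. We claim only weak inequalities here.

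For exact matching in $\Z^d$, Chandgotia, Marcus, Richey and Wu \cite[Theorem 5.4]{CMRW} showed in 2024 that patterns with equal self-overlaps are avoided by equally many arrays. They left the comparison of unequal self-overlaps open. The case $\delta=e=0$ of Theorem \ref{mainTh} a) gives this comparison for nested self-overlaps, and Corollary \ref{cyl} below bounds the difference for arbitrary ones.

In geometry, the closest result is due to Bezdek and Nasz\'odi \cite{BN}. They proved that the volume of a union of unconditional convex bodies does not grow if \emph{all} pairs of centers contract in every coordinate. Entropy versions of such statements are studied in \cite{AALMZ}. Under that hypothesis one can change one coordinate at a time. In Corollary \ref{cubes} this is not possible, since changing one coordinate may create overlaps that a later change has to destroy.

Two examples show why the hypotheses have their form. First, alikeness cannot be dropped. Cover a $2\times2$ square by two horizontal and two vertical dominoes, and then move them so that they form a cross of five unit squares. Each horizontal domino meets each vertical one in a unit square, both before and after the move, and no other pair met before. Yet the area grows from $4$ to $5$.

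Second, it is not enough to compare the volumes of the overlaps. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\R^4$, and consider unit cubes with corners
\[
0,\ \tfrac12(\mathbf e_1+\mathbf e_2),\ \tfrac12(\mathbf e_1+\mathbf e_3),\ \tfrac12(\mathbf e_2+\mathbf e_3),
\qquad\text{or}\qquad
\tfrac12\mathbf e_1,\ \tfrac12\mathbf e_2,\ \tfrac12\mathbf e_3,\ \tfrac12\mathbf e_4 .
\]
In both arrangements all pairwise overlaps have volume $\frac14$ and all triple overlaps have volume $\frac18$. The unions have volumes $\frac{46}{16}$ and $\frac{47}{16}$.

The known arguments for words rely on a renewal structure, which is lost once there are gaps, tolerances, mismatches or further dimensions. We replace each box by the space of polynomials whose exponents lie in it, so that the volume of a union becomes the rank of a linear map. We then join the two linear maps by a family along which we can control the kernel.

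\section{Formulas for the overlaps}

It suffices to prove Theorem \ref{boxTh} for boxes on a grid. Indeed, round all left endpoints and all side lengths down to multiples of $2/Q$, where $Q$ is a large even integer. The boxes stay in $[0,1)^m$, and $B_i'$ stays a translate of $B_i$. For large $Q$ no side becomes empty and the same pairs are alike as before. All terms in the theorem converge to their original values as $Q\to\infty$.

We therefore multiply all coordinates by $Q$ and identify each box with its set of integer points in $\Gamma=\{0,\dots,Q-1\}^m$. The $\nu$-th sides of $B_i$ and $B_i'$ are
\[
[\,l_{i\nu},\,l_{i\nu}+\lambda_{i\nu})\qquad\text{and}\qquad[\,l'_{i\nu},\,l'_{i\nu}+\lambda_{i\nu}),
\]
where $l_{i\nu},l'_{i\nu},\lambda_{i\nu}$ are even integers. We call a side \emph{proper} if $\lambda_{i\nu}<Q$. The numbers $\omega_{ij\nu}$, $\omega'_{ij\nu}$ and $D_{ij}$ keep their unscaled meaning. Define the integers
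\begin{equation}\label{eq:ab}
\alpha_{i\nu}=\frac{l_{i\nu}+l'_{i\nu}}2,\qquad\beta_{i\nu}=\frac{l_{i\nu}-l'_{i\nu}}2 .
\end{equation}
Then $l=\alpha+\beta$ and $l'=\alpha-\beta$. Passing to the half sum and half difference of two configurations is a familiar device for the Kneser--Poulsen problem, see \cite{BC}.

\begin{Def}[Surviving overlaps]
Let $i\neq j$. If $i$ and $j$ are not alike, put $R_{ij}=\emptyset$. Otherwise put $R_{ij}=\prod_\nu R_{ij\nu}$, with the following factors. If both $\nu$-th sides are proper, they have a common length $\lambda$, and $R_{ij\nu}$ is the set of integers $\eta$ with
\begin{equation}\label{eq:R}
\max\{\alpha_{i\nu},\alpha_{j\nu}\}+\max\{\beta_{i\nu},\beta_{j\nu}\}\leq \eta<\min\{\alpha_{i\nu},\alpha_{j\nu}\}+\min\{\beta_{i\nu},\beta_{j\nu}\}+\lambda .
\end{equation}
If not, $R_{ij\nu}$ is the intersection of the $\nu$-th sides of $B_i$ and $B_j$.
\end{Def}

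\begin{Le}\label{overlap}
We have $R_{ij}\subset B_i\cap B_j$ and $|(B_i\cap B_j)\setminus R_{ij}|=Q^mD_{ij}$.
\end{Le}

\begin{proof}
This is clear if $i$ and $j$ are not alike. Otherwise fix $\nu$ and omit it from the notation. If one of the two sides is not proper, then $\omega_{ij}=\omega'_{ij}$, and the factor has $Q\omega_{ij}$ elements. If both are proper, then \eqref{eq:R} implies $l_i\leq \eta<l_i+\lambda$ and $l_j\leq \eta<l_j+\lambda$. The difference between the two bounds in \eqref{eq:R} is
\[
\lambda-|\alpha_i-\alpha_j|-|\beta_i-\beta_j|=\lambda-\max\{|l_i-l_j|,\,|l'_i-l'_j|\},
\]
because $|a|+|a'|=\max\{|a+a'|,|a-a'|\}$. So in both cases the factor lies in both sides and has $Q\min\{\omega_{ij},\omega'_{ij}\}$ elements. Now multiply over all coordinates.
\end{proof}

We say that a set $C\subset N(y)$ is \emph{coherent at} $y\in\Gamma$ if $y\in R_{ij}$ for all distinct $i,j\in C$.

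\section{Polynomials for our problem}

Let $\mathcal F$ be the space of real functions of $z=(z_1,\dots,z_m)\in\{1,\dots,Q\}^m$. By polynomial interpolation, the monomials $z^y$ with $y\in\Gamma$ form a basis of $\mathcal F$. Let $\mathcal P_i$ be the span of those with $y_\nu<\lambda_{i\nu}$ for all $\nu$.

The box $B_i$ corresponds to the subspace $z^{l_i}\mathcal P_i$, and $B'_i$ corresponds to $z^{l'_i}\mathcal P_i$. By \eqref{eq:ab}, passing from one to the other means turning $z^{\beta_i}$ into $z^{-\beta_i}$. A fractional linear substitution does this gradually. For $0\leq t\leq1$ put
\[
f_t(\zeta)=(1-t)\zeta+t,\qquad g_t(\zeta)=(1-t)+t\zeta .
\]
Both functions are positive on $\{1,\dots,Q\}$, and $f_0/g_0=\zeta$, while $f_1/g_1=1/\zeta$.

\begin{Def}
For $0\leq t\leq1$ let
\[
G_{i,t}(z)=\prod_{\nu=1}^m z_\nu^{\alpha_{i\nu}}\Big(\frac{f_t(z_\nu)}{g_t(z_\nu)}\Big)^{\beta_{i\nu}}\in\mathcal F,
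\]
and define the linear map
\[
\Lambda_t:\bigoplus_{i\in J}\mathcal P_i\otimes M_i\longrightarrow\mathcal F\otimes M,\qquad(\pi_i)_{i\in J}\longmapsto\sum_{i\in J}G_{i,t}\,\pi_i .
\]
\end{Def}

Here $G_{i,t}$ acts by pointwise multiplication on the first factor. The domain and the target do not depend on $t$. In fixed bases, the entries of $\Lambda_t$ are rational functions of $t$ without poles in $[0,1]$.

\begin{Le}\label{ends}
We have $\rank\Lambda_0=\sum_{y\in\Gamma}r(N(y))$ and $\rank\Lambda_1=\sum_{y\in\Gamma}r(N'(y))$.
\end{Le}

\begin{proof}
Since $G_{i,0}=z^{l_i}$, the image of $\Lambda_0$ is
\[
\sum_{i\in J}\sum_{y\in B_i}z^y\otimes M_i=\bigoplus_{y\in\Gamma}z^y\otimes\sum_{i\in N(y)}M_i .
\]
The case $t=1$ is the same, with $G_{i,1}=z^{l'_i}$.
\end{proof}

The next lemma is the main step. A monomial shared by a coherent set of boxes can be carried along so that it remains in all their spaces.

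\begin{Le}\label{lift}
Let $C$ be coherent at $y$. Then there are $F_t\in\mathcal F$, depending continuously on $t\in[0,1]$, such that $F_0=z^y$ and $F_t/G_{i,t}\in\mathcal P_i$ for all $i\in C$ and all $t$.
\end{Le}

\begin{proof}
Each $\mathcal P_i$ is a tensor product over the coordinates, and each $G_{i,t}$ is a product over the coordinates. So it suffices to construct one factor of $F_t$ for each coordinate. Fix $\nu$, omit it from the notation, and write $\zeta=z_\nu$ and $\eta=y_\nu$.

A side that is not proper imposes no condition, since every function on $\{1,\dots,Q\}$ is a polynomial of degree less than $Q$. Let $C^*$ be the set of $i\in C$ whose side is proper. If $C^*$ is empty, take the factor $\zeta^\eta$.

Otherwise, the members of $C^*$ are pairwise alike, so their sides have a common length $\lambda$. Let $\alpha^+$ and $\alpha^-$ be the maximum and the minimum of $\alpha_i$ over $C^*$, and define $\beta^+$ and $\beta^-$ in the same way. For all $i,j\in C^*$ we have
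\[
\alpha_i+\beta_j\leq \eta<\alpha_i+\beta_j+\lambda .
\]
For $i\neq j$ this follows from \eqref{eq:R}, and for $i=j$ it follows from $y\in B_i$. Hence
\begin{equation}\label{eq:range}
\alpha^++\beta^+\leq \eta<\alpha^-+\beta^-+\lambda .
\end{equation}
We take the factor
\[
\zeta^{\eta-\beta^+}\,f_t(\zeta)^{\beta^+}\,g_t(\zeta)^{-\beta^-}.
\]
It is continuous in $t$ and equals $\zeta^\eta$ at $t=0$. For $i\in C^*$, dividing it by $\zeta^{\alpha_i}(f_t/g_t)^{\beta_i}$ gives
\[
\zeta^{\eta-\beta^+-\alpha_i}\,f_t(\zeta)^{\beta^+-\beta_i}\,g_t(\zeta)^{\beta_i-\beta^-}.
\]
All three exponents are nonnegative, the first one by the left inequality in \eqref{eq:range}. Their sum is $\eta-\alpha_i-\beta^-$, which is less than $\lambda$ by the right inequality. So the quotient is a polynomial in $\zeta$ of degree less than $\lambda$.
\end{proof}

We now use a principle that is standard in deformation theory: if relations between generators extend along a family, then they bound the dimension of the span throughout the family (compare \cite{Artin}). The argument below needs only linear algebra.

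\begin{Th}[comparison of ranks]\label{ranks}
For each $y\in\Gamma$ let $C(y)\subset N(y)$ be coherent at $y$. Then
\begin{equation}\label{eq:ranks}
\sum_{y\in\Gamma}r(N'(y))\leq\sum_{y\in\Gamma}\Big(r(C(y))+\sum_{i\in N(y)\setminus C(y)}\dim M_i\Big).
\end{equation}
\end{Th}

\begin{proof}
For $y\in\Gamma$ consider the space of relations
\[
H_y=\Big\{(\mu_i)\in\bigoplus_{i\in C(y)}M_i:\ \sum_i\mu_i=0\Big\},\qquad
\dim H_y=\sum_{i\in C(y)}\dim M_i-r(C(y)).
\]
Choose a basis of each $H_y$, and let $F_{y,t}$ be given by Lemma \ref{lift} for $C(y)$. To a basis vector $\mu$ of $H_y$ we assign the vector $\kappa_{y,\mu}(t)$ in the domain of $\Lambda_t$ whose $i$-th component is $(F_{y,t}/G_{i,t})\otimes\mu_i$ for $i\in C(y)$, and $0$ otherwise. It is continuous in $t$, and
\[
\Lambda_t\,\kappa_{y,\mu}(t)=F_{y,t}\otimes\sum_i\mu_i=0 .
\]

At $t=0$ the $i$-th component is $z^{y-l_i}\otimes\mu_i$. In each component, different points $y$ give different basis monomials of $\mathcal P_i$. So the vectors $\kappa_{y,\mu}(0)$, taken over all $y$ and $\mu$, are linearly independent. By continuity, the vectors $\kappa_{y,\mu}(t)$ are linearly independent for all $t$ in some interval $[0,\varepsilon)$.

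The domain of $\Lambda_t$ has dimension $\sum_y\sum_{i\in N(y)}\dim M_i$. For $0\leq t<\varepsilon$ we obtain
\[
\rank\Lambda_t\leq\sum_y\Big(\sum_{i\in N(y)}\dim M_i-\dim H_y\Big)=\rho,
\]
where $\rho$ is the right-hand side of \eqref{eq:ranks}.

Every minor of $\Lambda_t$ of size $\rho+1$ is a rational function of $t$ that vanishes on $[0,\varepsilon)$. It therefore vanishes identically, and in particular at $t=1$. Thus $\rank\Lambda_1\leq\rho$, and Lemma \ref{ends} gives \eqref{eq:ranks}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boxTh}]
We work on the grid of Section 2. Fix $y\in\Gamma$. From every pair of distinct $i,j\in N(y)$ with $y\notin R_{ij}$, select a member whose subspace has the smaller dimension. Let $C(y)$ consist of the members of $N(y)$ that are never selected. Then $C(y)$ is coherent at $y$, and
\[
\sum_{i\in N(y)\setminus C(y)}\dim M_i\leq\sum_{i<j}\min\{\dim M_i,\dim M_j\}\,\one\big[y\in(B_i\cap B_j)\setminus R_{ij}\big].
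\]
Insert this and $r(C(y))\leq r(N(y))$ into \eqref{eq:ranks}, apply Lemma \ref{overlap}, and divide by $Q^m$. This proves b). Part a) is the case $M_i=M=\R$.
\end{proof}

We return to unscaled boxes and derive the convex order. Since an approximate occurrence is a union of several boxes, we allow the boxes to be grouped.

\begin{Le}\label{convex}
Assume that all losses $D_{ij}$ vanish. Let $J$ be partitioned into sets $J_u$, and put $A_u=\bigcup_{i\in J_u}B_i$ and $A'_u=\bigcup_{i\in J_u}B'_i$. If $\vol A_u=\vol A'_u$ for all $u$, then
\[
\int_{[0,1)^m}\varphi\Big(\sum_uc_u\one_{A_u}\Big)\leq\int_{[0,1)^m}\varphi\Big(\sum_uc_u\one_{A'_u}\Big)
\]
for all $c_u\geq0$ and every continuous convex $\varphi:[0,\infty)\to\R$.
\end{Le}

\begin{proof}
By continuity and scaling we may assume that the $c_u$ are integers. Put $Y=\sum c_u\one_{A_u}$ and $Y'=\sum c_u\one_{A'_u}$. Then $\int Y=\int Y'$.

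Fix an integer $a\geq1$. Choose $\sum c_u$ distinct vectors of the form $(1,\theta,\dots,\theta^{a-1})\in\R^a$. Any $a$ or fewer of them are linearly independent. Distribute them so that $u$ receives $c_u$ vectors, and for $i\in J_u$ let $M_i$ be the span of the vectors of $u$. Then $r(N(y))=\min\{Y(y),a\}$ and $r(N'(y))=\min\{Y'(y),a\}$. Theorem \ref{boxTh} b) gives $\int\min\{Y',a\}\leq\int\min\{Y,a\}$, and hence
\[
\int(Y-a)^+\leq\int(Y'-a)^+ .
\]
On the nonnegative integers we have
\[
\varphi(\xi)=\varphi(0)+\big(\varphi(1)-\varphi(0)\big)\xi+\sum_{a\geq1}\big(\varphi(a+1)-2\varphi(a)+\varphi(a-1)\big)(\xi-a)^+ .
\]
The coefficients in the last sum are nonnegative, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cubes}]
Shrink and translate both arrangements into $[0,1)^m$, using the same scale factor. All pairs are alike. A disjoint pair has no loss. For an overlapping pair the hypothesis gives $\omega'_{ij\nu}\geq\omega_{ij\nu}$ for all $\nu$, so it has no loss either. Now apply Theorem \ref{boxTh} a), and Lemma \ref{convex} with groups of size one.
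\end{proof}

\begin{proof}[Proof of Theorem \ref{mainTh}]
Only the data at the sites $\nu\in T+S$ matter. We realize them as $X_\nu=\lfloor Ly_\nu\rfloor$, where $y$ is uniform in $[0,1)^{T+S}$.

Let $J$ consist of the pairs $i=(u,E)$ with $u\in T$, $E\subset S$ and $|E|=e$. For $x\in S\setminus E$, let the side of $B_i$ at the site $u+x$ be
\[
\Big[\frac{b_x-\delta}L,\ \frac{b_x+\delta+1}L\Big),
\]
and let all other sides be $[0,1)$. Define $B'_i$ from $b'$ in the same way, and group the boxes according to $u$. Then $A_u$ and $A'_u$ are the events that $b$ and $b'$ occur at $u$, and they have equal probability. All sides have length $w/L$ or $1$, so all pairs are alike.

We claim that all losses vanish. Let $i=(u,E)$ and $j=(v,\tilde E)$, and assume $B_i\cap B_j\neq\emptyset$. At a site that is constrained by at most one of the two boxes, $\omega_{ij\nu}=\omega'_{ij\nu}$. If $u=v$, this equality also holds at the remaining sites, where both numbers equal $w/L$.

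Now let $v=u+s$ with $s\neq0$. The sites constrained by both boxes are the $\nu=v+x$ with $x\in S\setminus\tilde E$ and $x+s\in S\setminus E$. At such a site,
\[
\omega_{ij\nu}=o_{s,x}/L,\qquad\omega'_{ij\nu}=o'_{s,x}/L .
\]
Since $B_i$ and $B_j$ intersect, $o_{s,x}=0$ is possible only if $x\in\tilde E$ or $x+s\in E$. There are at most $2e$ such points $x$, so $s$ is admissible for $b$. It follows that
\[
o_{s,x}=h_{s,x}\leq h'_{s,x}\leq o'_{s,x}.
\]
Thus $\omega_{ij\nu}\leq\omega'_{ij\nu}$ at every site, and $D_{ij}=0$.

Part a) now follows from Theorem \ref{boxTh} a), and part b) from Lemma \ref{convex}.

Finally, let $\delta=e=0$ and $h\not\leq h'$. Then some shift $s$ is admissible for $b$ but not for $b'$. For $T=\{0,s\}$, the probability of finding $b'$ is $2L^{-n}$, and the probability of finding $b$ is smaller.
\end{proof}

\section{Further consequences}

Theorem \ref{mainTh} identifies extremal patterns for approximate matching, simultaneously for all search regions.

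\begin{Cor}
Fix $S,L,\delta,e$ and a finite set $T$. The probability of an occurrence in $T$ is minimized by the constant patterns. It is maximized by every pattern with $h=0$, if one exists. For $S=\{1,\dots,n\}$ such a pattern exists whenever $L\geq4\delta+2$ and $n$ is large enough in terms of $e$.
\end{Cor}

\begin{proof}
A constant pattern has $h_{s,x}=w$ throughout, which is the largest possible value. So only the existence statement needs a proof.

We use the two letters $\delta$ and $L-1-\delta$, which differ by at least $w$. Put $q=\lfloor n/3\rfloor$ and assume $q>2e$. Let the first $q$ letters of $b$ be $\delta$, let the last $q$ be $L-1-\delta$, and choose the others by fair coin flips. For each $1\leq i<n$, with $s=n-i$, we need $b_x\neq b_{x+s}$ either for all $x\in\{1,\dots,i\}$ or for more than $2e$ of them.

If $i\leq q$, all of these pairs differ. If $q<i<2q-2e$, the $2q-i>2e$ pairs with $i-q<x\leq q$ differ. If $i\geq2q-2e$, then $b_{x+s}$ is a coin flip for $\min\{n-2q,\,i-q\}\geq q-2e$ values of $x$. Revealing the letters from left to right shows that these pairs differ independently, each with probability $\frac12$. So the total probability of failure is $O_e(n^{2e+1}2^{-q})$, which is less than $1$ for large $n$.
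\end{proof}

For exact matching, Theorem \ref{boxTh} becomes a statement about arbitrary cylinder events. The letters need not be uniform.

\begin{Cor}\label{cyl}
Let $X_1,\dots,X_m$ be independent random variables with finite ranges. Consider finitely many events
\[
A_i=\{X_\nu=a_{i\nu}\text{ for all }\nu\in S_i\},\qquad A'_i=\{X_\nu=a'_{i\nu}\text{ for all }\nu\in S_i\},
\]
where $\Pr(X_\nu=a_{i\nu})=\Pr(X_\nu=a'_{i\nu})>0$ for all $i$ and $\nu\in S_i$. Let $\mathcal L$ be the set of pairs $i<j$ with $\Pr(A_i\cap A_j)>0=\Pr(A'_i\cap A'_j)$. Then
\[
\Pr\Big(\bigcup_iA'_i\Big)\leq\Pr\Big(\bigcup_iA_i\Big)+\sum_{(i,j)\in\mathcal L}\Pr(A_i\cap A_j).
\]
If $\mathcal L$ is empty, then $\sum c_i\one_{A_i}$ is below $\sum c_i\one_{A'_i}$ in the convex order, for all $c_i\geq0$.
\end{Cor}

\begin{proof}
Represent the values of $X_\nu$ by disjoint subintervals of $[0,1)$ whose lengths are their probabilities. The events become boxes, and $A'_i$ becomes a translate of $A_i$. If a pair intersects in both families, then at each common site its two sides coincide in both families. Such a pair is alike and has no loss. Every other pair has loss at most $\Pr(A_i\cap A_j)$, which is zero outside $\mathcal L$. Apply Theorem \ref{boxTh} a) and Lemma \ref{convex}.
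\end{proof}

Consider for example exact matching of two words of length $n$ in a uniform random word of length $k$. Let $P_k$ and $P'_k$ be the probabilities of finding them, and write $h_i=1$ if $b$ has a bifix of length $i$ and $h_i=0$ otherwise. Schreiber \cite{Schreiber} observed that $P_k$ is not an affine function of $h$. Nevertheless, each bifix has a bounded effect. There are $(k-2n+i+1)^+$ pairs of positions that overlap in $i$ letters, so for any two words
\[
P'_k-P_k\leq\sum_{i=1}^{n-1}(h_i-h'_i)^+\,\frac{(k-2n+i+1)^+}{L^{2n-i}} .
\]
Equality holds for $b=11$, $b'=10$, $L=2$ and $k=3$. In particular, the constant $1$ in front of the error term of Theorem \ref{boxTh} a) cannot be lowered.

The assignments that violate a clause of a CNF formula also form a cylinder. Say that two clauses clash if they contain some variable with opposite signs. By Corollary \ref{cyl}, changing the signs of literals so that all clashing pairs still clash never increases the number of satisfying assignments. (We assume that no clause repeats a variable.)

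\begin{Cor}
Let $n_1,\dots,n_k$ be positive integers and let $a_i,a'_i$ be integers. Let $\mathcal L$ be the set of pairs $i<j$ for which $\gcd(n_i,n_j)$ divides $a_i-a_j$ but not $a'_i-a'_j$. Then
\[
\operatorname{dens}\bigcup_i(a'_i+n_i\Z)\leq\operatorname{dens}\bigcup_i(a_i+n_i\Z)+\sum_{(i,j)\in\mathcal L}\frac1{\operatorname{lcm}(n_i,n_j)} .
\]
In particular, for fixed moduli the density of the union is a weakly decreasing function of the intersection graph of the residue classes.
\end{Cor}

\begin{proof}
Choose a uniform residue modulo $\operatorname{lcm}(n_1,\dots,n_k)$. By the Chinese remainder theorem, the base-$p$ digits of its prime power components are independent and uniform. A residue class modulo $n_i$ prescribes a set of these digits that depends only on $n_i$. Two classes meet exactly when their residues agree modulo $\gcd(n_i,n_j)$, and their intersection then has density $1/\operatorname{lcm}(n_i,n_j)$. Apply Corollary \ref{cyl}.
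\end{proof}

If all $a'_i$ are zero, then $\mathcal L$ is empty, and we recover the theorem of Rogers that the zero residues cover the fewest integers, see \cite[Chapter V]{HR}.

\section{Summary of notation}

The table lists the symbols that are used in more than one section.

\begin{table}[!h]
\centering
\begin{tabular}{|c|l|} \hline
$L$, $S$, $n$ & alphabet size, shape of the pattern, number of its letters \\ \hline
$\delta$, $w$, $e$ & tolerance, $w=2\delta+1$, number of allowed mismatches \\ \hline
$b$, $h$ & pattern and its bifix indicator \\ \hline
$o_{s,x}$ & number of letters accepted by both $b_x$ and $b_{x+s}$ \\ \hline
$T$ & set of positions that are searched \\ \hline
$B_i$, $\omega_{ij\nu}$ & boxes and the side lengths of their overlaps \\ \hline
$D_{ij}$, $R_{ij}$ & loss of a pair and the part of its overlap that survives \\ \hline
$N(y)$ & indices of the boxes that contain $y$ \\ \hline
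$M_i$, $r$ & subspaces attached to the boxes and their rank function \\ \hline
$Q$, $\Gamma$ & size of the grid and the grid itself \\ \hline
$l_{i\nu}$, $\lambda_{i\nu}$ & left endpoint and length of a side on the grid \\ \hline
$\alpha_{i\nu}$, $\beta_{i\nu}$ & half sum and half difference of $l_{i\nu}$ and $l'_{i\nu}$ \\ \hline
$b'$, $h'$, $B'_i$, \dots & the same objects for the second pattern or family \\ \hline
\end{tabular}
\end{table}

\end{document}
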